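\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\given}{\,\vert\,}

\begin{document}

\title{The Price of Simplicity with Fixed Costs: Nearly Tight Bounds for Decoupled $(s,S)$ Policies under Independent Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Must decoupled control get worse as more locations share a fixed ordering cost? We study this question for $M$ inventories with convex holding/backlog costs and bounded demands that are independent across locations and stages. The joint ordering cost lies between two affine functions whose fixed costs have ratio $\kappa$ and whose unit costs have ratio $\eta$. John et al.\ showed that decoupled $(s,S)$ policies, whose thresholds may vary with time, are within a factor $M\max\{\kappa,\eta\}$ of optimal, and asked for a lower bound that grows with $M$. We prove that: (i) for the infinite-horizon average cost, the worst-case ratio is at most $\max\{2\kappa+1,\eta\}$ for every $M$, and at least $\max\{(2-o(1))\kappa,\eta\}$ as $M\to\infty$; (ii) over finite horizons, it is $\Theta(\sqrt M)$ for fixed $\kappa$ and $\eta$; and (iii) over a finite horizon, one-dimensional recursions give a decoupled $(s,S)$ policy whose fixed and holding/backlog costs are at most $2\kappa+1$ times those of any policy, plus one fixed cost.
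\end{abstract}

\section{Introduction}
Cold storage rooms that share a compressor, like stores that share a delivery truck, pay a fixed cost whenever at least one of them is served. A central controller can use each such occasion to serve everyone. A local controller sees only its own state and misses these opportunities. Before building a central controller, an operator would like to know how large the resulting loss can be and whether it grows with the facility.

John, Shah, Preiss, Alizadeh, and Marden~\cite{john} posed this as a multi-location inventory problem. For ordering costs that lie between $K_l+lz$ and $K_h+hz$ at every total order $z>0$, their main theorem bounds the cost of the best decoupled $(s,S)$ policy by
\begin{equation}\label{eq:old}
M\max\{\kappa,\eta\},\qquad \kappa=K_h/K_l,\quad \eta=h/l,
\end{equation}
times the optimal cost, on finite and infinite horizons. Their companion bound for systems without fixed costs is tight. They note that \eqref{eq:old} is not, and they leave open a lower bound that increases with $M$.

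For one location with affine ordering cost, $(s,S)$ policies are optimal~\cite{scarf}, and cost balancing gives constant-factor guarantees even under correlated demand~\cite{levi07,levi13}. For several locations, a standard way to share a fixed cost is to order at common review dates. Such policies have been evaluated numerically for stationary~\cite{atkins,viswanathan} and nonstationary~\cite{xiang} demand. Guarantees that do not depend on the size of the system are known in neighboring models. Hu~\cite{hu} obtains a factor $5/2$, under conditions on the costs, for one-warehouse multi-retailer systems with i.i.d.\ demand, where the warehouse observes an aggregate inventory position. Constant ratios are also known for aggregating Poisson requests with delay costs~\cite{mari,lu}. These results do not cover the model of~\cite{john}, in which demand may be nonstationary and each controller sees a single inventory.

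We determine how the worst-case ratio in that model scales with $M$. Throughout, demands are independent across locations and stages, and thresholds may vary with time, as in~\cite{john}. Our contributions are the following.

(i) Theorem~\ref{thm:calendar} analyzes decoupled $(s,S)$ policies that follow a common review calendar. It compares their fixed, backlog, and holding costs with those of an arbitrary coupled policy, with constants that do not involve $M$.

(ii) Theorem~\ref{thm:main}, our main result, replaces \eqref{eq:old} by $\max\{2\kappa+1,\eta\}$ on the infinite horizon. This is exact when $\eta\ge2\kappa+1$, and otherwise exceeds the true value by at most $1+o(1)$ as $M\to\infty$. Over finite horizons the ratio does grow: for $M\ge\eta/\kappa$ it lies between $\frac12\sqrt{M\kappa\eta}$ and $2\sqrt{M\kappa\eta}+4\kappa+\eta+2$.

(iii) Proposition~\ref{prop:explicit} chooses the thresholds for a finite horizon without solving the coupled problem. It keeps the factor $2\kappa+1$ on fixed and holding/backlog costs, up to an additive $K_h$.

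Several ingredients are classical. The calendar is a shortest path, as in~\cite{wagner}, and our quantile estimates use the argument behind L\'evy's maximal inequality. The potential function in Theorem~\ref{thm:calendar} was suggested by the bound of a renewal function by the cumulative hazard for new-better-than-used lifetimes~\cite{marshall}. Our lower bounds borrow from~\cite{john} the device of discounting a null set of order sizes.

\section{Multi-Location Inventory Problem}\label{sec:model}
We use the model of~\cite{john}. From a given $x_0\in\R^M$, the inventory levels evolve as
\[
y_k=x_k+u_k,\qquad x_{k+1}=y_k-w_k,
\]
where $u_k\in\R^M_{\ge0}$ is ordered before the demand $w_k$ is seen. Superscripts index locations. The variables $w_k^i$ are mutually independent and nonnegative, and each has bounded support. Their laws may depend on $i$ and $k$. We write $D^i_{j,k}=w^i_j+\dots+w^i_{k-1}$, with $D^i_{k,k}=0$.

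Stage $k$ costs $c(\sum_iu_k^i)+\sum_ir^i(x^i_{k+1})$. Each $r^i:\R\to\R_{\ge0}$ is convex and radially unbounded, and $c$ is lower semicontinuous. For a problem $P$ with horizon $N$, let $J_\pi(x_0\given P)$ be the expected total cost of policy $\pi$ divided by $N$. For $N=\infty$ we take the limit superior. Let $J_*(x_0\given P)$ be the infimum over all nonanticipating policies.

\begin{defn}
The ordering cost is \emph{affine-bounded}, with parameters $K_h\ge K_l>0$ and $h\ge l>0$, if $c(0)=0$ and $K_l+lz\le c(z)\le K_h+hz$ for $z>0$.
\end{defn}

\begin{defn}
A \emph{decoupled $(s,S)$ policy} is given by numbers $s_k^i\le S_k^i$. It orders $u_k^i=S_k^i-x_k^i$ if $x_k^i<s_k^i$, and $u_k^i=0$ otherwise. The class of these policies is $\Pi^M_{\mathrm S}$.
\end{defn}

We allow $s_k^i=-\infty$ as shorthand for a number below every level reachable at stage $k$. A policy \emph{never orders above $S$} if $y_k^i\le\max\{x_k^i,S_k^i\}$ for all $i$ and $k$.

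Choose a minimizer $\xi^i$ of $r^i$ and split $r^i=r^i_++r^i_-$, where $r^i_+(x)=r^i(\max\{x,\xi^i\})$. Both parts are continuous and nonnegative. The holding part $r^i_+$ is nondecreasing and the backlog part $r^i_-$ is nonincreasing. Over the first $N$ stages of a policy, let $O_N$ be the expected number of stages with $u_k\ne0$, $U_N$ the expected quantity ordered, $R_N$ the expected holding/backlog cost, and $R_N^+$ its holding part. The expected total cost then lies between
\[
K_lO_N+lU_N+R_N\qquad\text{and}\qquad K_hO_N+hU_N+R_N .
\]
We drop $N$ when it is fixed. Primed quantities belong to a reference policy $\pi'$.

\subsection{Motivating Example}
The following informal picture is made precise in Appendix~\ref{app:infinite}. Suppose that the locations have limited storage and are drained one after another. Exactly $n$ time slots after being drained, a location that has not been refilled runs short with probability about $1/n$. A central controller refills everyone at each shortage. It then has $n$ safe slots followed by a wait of about $n$ more, so it orders about once per $2n$ slots. Local controllers can either refill together every $n$ slots or react to their own shortages. Both choices give about one order per $n$ slots. Thus coordination can save a factor $2$, and the same constant appears in our upper bound.

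\section{Policy Comparison}
We first analyze a family of decoupled policies and then use it to bound the worst-case ratio.

\subsection{Calendar Policies}
Fix a finite horizon $N$, a fixed cost $K>0$, levels $S_k^i\in\R$, and continuous nonincreasing penalties $b_k^i:\R\to\R_{\ge0}$. For any policy, put
\[
B=\sum_{k=0}^{N-1}\sum_i\E\,b_k^i(y_k^i),\qquad \Gamma=B+K\sum_{k=1}^{N-1}\Prob[u_k\ne0].
\]
The \emph{backlog penalties} are $b_k^i(y)=\E\,r^i_-(y-w_k^i)$. For these, $R=R^++B$.

Let $\tilde b_k^i(y)=(b_k^i(y)-b_k^i(S_k^i))^+/K$, which vanishes for $y\ge S_k^i$. For $1\le n\le N$, set $f^i_{n,n}\equiv0$ and $a^i_{n,n}=0$, and for $k<n$ define
\begin{equation}\label{eq:dp}
\begin{aligned}
g^i_{k,n}(y)&=\tilde b^i_k(y)+\E f^i_{k+1,n}(y-w^i_k),\qquad a^i_{k,n}=g^i_{k,n}(S^i_k),\\
f^i_{k,n}(x)&=\min\bigl\{a^i_{k,n}+1,\ \max\{a^i_{k,n},\,g^i_{k,n}(x)\}\bigr\}.
\end{aligned}
\end{equation}
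These functions are continuous, nonnegative, and nonincreasing. With $A_{k,n}=\sum_ia^i_{k,n}$, let
\begin{equation}\label{eq:path}
L_N=0,\qquad L_k=\min_{k<n\le N}\{1+A_{k,n}+L_n\}.
\end{equation}

\begin{defn}
Let $0=t_0<\dots<t_\nu=N$ be a path attaining $L_0$. The \emph{calendar policy} uses the order-up-to levels $S_k^i$. At the \emph{review stages} $t_0,\dots,t_{\nu-1}$ it sets $s_k^i=S_k^i$. For $t_j<k<t_{j+1}=n$, location $i$ orders if and only if $g^i_{k,n}(x_k^i)>a^i_{k,n}+1$.
\end{defn}

The last condition describes a half-line $(-\infty,s_k^i)$ with $s_k^i\le S_k^i$, so this policy belongs to $\Pi^M_{\mathrm S}$.

\begin{theorem}[Performance of calendar policies]\label{thm:calendar}
\leavevmode
\begin{enumerate}
\item There are charges $m_k^i\ge0$ such that the calendar policy, from any initial state, satisfies
\begin{equation}\label{eq:upper}
\Gamma\le\sum_{k,i}b_k^i(S_k^i)+K(L_0-1)\le\sum_{k,i}m_k^i,
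\end{equation}
while every policy $\pi'$ satisfies
\begin{equation}\label{eq:lower}
\sum_{k,i}m_k^i\,\Prob[y_k^{\prime i}\le S_k^i]\le2\Gamma'.
\end{equation}
\item Let $\pi'$ start from $x_0$, let $0<q<1$, and suppose that each $S_k^i$ is a $q$-quantile of $y_k^{\prime i}$, meaning that $\Prob[y_k^{\prime i}\le S_k^i]\ge q$ and $\Prob[y_k^{\prime i}\ge S_k^i]\ge1-q$. Then $\sum_{k,i}m_k^i\le2\Gamma'/q$, and every policy that starts from $x_0$ and never orders above $S$ satisfies
\begin{equation}\label{eq:holding}
R^+\le R^{\prime+}/(1-q).
\end{equation}
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:calendar} divides the cost of the calendar policy among locations and stages. In total, a coupled policy must pay half of the charges at which its inventory is at most $S$. It can avoid a charge only by holding more. The proof of part 1 uses only that $w_k$ is independent of the past, so it applies to any window of consecutive stages of a longer problem.

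\begin{proof}
\emph{Step 1: cost of the calendar policy.} Fix an interval $[t_j,t_{j+1})$, put $n=t_{j+1}$, and bill location $i$ its penalties $\tilde b_k^i(y_k^i)$ plus $1$ for each order outside the review stage. By backward induction, its expected bill over stages $k,\dots,n-1$, starting from level $x$ at a stage $k>t_j$, is at most $f^i_{k,n}(x)$. Indeed, the bill is at most $1+a^i_{k,n}=f^i_{k,n}(x)$ if it orders, and at most $g^i_{k,n}(x)\le f^i_{k,n}(x)$ if it does not. After the review its level is at least $S^i_{t_j}$, so its expected bill for the interval is at most $a^i_{t_j,n}$. Summing these bounds and adding $1$ for each review after stage $0$ gives $L_0-1$. Since $b_k^i\le b_k^i(S_k^i)+K\tilde b_k^i$, the first inequality in \eqref{eq:upper} follows.

\emph{Step 2: weights.} Let $\varphi^i_{k,n}=f^i_{k,n}-a^i_{k,n}\in[0,1]$. By \eqref{eq:dp},
\[
\Delta^i_{k,n}:=a^i_{k,n}-a^i_{k+1,n}=\E\,\varphi^i_{k+1,n}(S_k^i-w_k^i)\in[0,1].
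\]
Thus $A_{k,n}\ge A_{k+1,n}$. It follows from \eqref{eq:path} that $L_k\ge L_{k+1}$ and $L_k\ge1$ for $k<N$. Define the nonnegative weights
\[
d_n=L_{n-1}-L_n\quad(1\le n<N),\qquad d_N=L_{N-1}+1,
\]
whose sum is $L_0+1$. Let $\chi(t)=\min\{1,e^{1-t}\}$. By \eqref{eq:path}, $e^{-A_{k,n}}\le\chi(L_k-L_n)$. Since $\chi$ is nonincreasing and $\chi(L_k)=\int_{L_k}^\infty\chi$, every $k<N$ satisfies
\begin{equation}\label{eq:two}
\sum_{n>k}d_ne^{-A_{k,n}}\le\sum_{n>k}\int_{L_k-L_{n-1}}^{L_k-L_n}\chi+\int_{L_k}^\infty\chi=\int_0^\infty\chi=2.
\end{equation}
Now define
\begin{equation}\label{eq:charges}
\omega^i_{k,n}=\exp\Bigl(-A_{k+1,n}-\sum_{j<i}\Delta^j_{k,n}\Bigr)\bigl(1-e^{-\Delta^i_{k,n}}\bigr),\qquad
m_k^i=b_k^i(S_k^i)+K\sum_{n>k}d_n\omega^i_{k,n}.
\end{equation}
Telescoping first in $i$ and then in $k$ gives
\begin{equation}\label{eq:telescope}
\sum_{k<n}\sum_i\omega^i_{k,n}=1-e^{-A_{0,n}}.
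\end{equation}
By \eqref{eq:two}, $\sum_nd_n(1-e^{-A_{0,n}})\ge L_0-1$. This proves the second inequality in \eqref{eq:upper}.

\emph{Step 3: a product potential.} Fix $n$ and omit it from the notation. Let
\[
\Psi_k(x)=e^{-A_k}\prod_i\bigl(1-\varphi_k^i(x^i)\bigr),
\]
so that $0\le\Psi_k\le e^{-A_k}$ and $\Psi_n\equiv1$. For $y\in\R^M$ and $k<n$, put $I=\{i:y^i>S_k^i\}$. We claim that
\begin{equation}\label{eq:drift}
\E\,\Psi_{k+1}(y-w_k)\le\Psi_k(y)+e^{-A_k}\sum_i\tilde b_k^i(y^i)+\sum_{i\in I}\omega_k^i.
\end{equation}
For $i\notin I$, let $z^i=\E\,\varphi^i_{k+1}(y^i-w_k^i)-\Delta_k^i$. Monotonicity gives $z^i\in[0,1]$, and hence
\[
1-\E\,\varphi^i_{k+1}(y^i-w_k^i)=1-\Delta_k^i-z^i\le(1-\Delta_k^i)(1-z^i)\le e^{-\Delta_k^i}(1-z^i).
\]
For $i\in I$, let $z^i=0$ and bound the left side by $1$. Independence across locations yields
\[
\E\,\Psi_{k+1}(y-w_k)\le e^{-A_k}e^{\sum_{i\in I}\Delta_k^i}\prod_i(1-z^i)
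\le e^{-A_k}\prod_i(1-z^i)+e^{-A_k}\bigl(e^{\sum_{i\in I}\Delta_k^i}-1\bigr).
\]
For every $i$, \eqref{eq:dp} gives $\varphi_k^i(y^i)=\min\{1,z^i+\tilde b_k^i(y^i)\}$. Changing one factor at a time, we get
\[
\prod_i(1-z^i)\le\prod_i\bigl(1-\varphi_k^i(y^i)\bigr)+\sum_i\tilde b_k^i(y^i).
\]
Finally, since $\omega_k^i=e^{-A_k}e^{\sum_{j>i}\Delta_k^j}(e^{\Delta_k^i}-1)$,
\[
e^{-A_k}\bigl(e^{\sum_{i\in I}\Delta_k^i}-1\bigr)=e^{-A_k}\sum_{i\in I}e^{\sum_{j\in I,\,j>i}\Delta_k^j}\bigl(e^{\Delta_k^i}-1\bigr)\le\sum_{i\in I}\omega_k^i.
\]
This proves \eqref{eq:drift}.

\emph{Step 4: summation.} Along $\pi'$ we have $\Psi_0(y_0')\le e^{-A_0}$, and $\Psi_k(y_k')\le\Psi_k(x_k')+e^{-A_k}\mathbf 1\{u_k'\ne0\}$ for $k\ge1$. Put
\[
\gamma_k=\mathbf 1\{k\ge1\}\,\Prob[u_k'\ne0]+\sum_i\E\,\tilde b_k^i(y_k^{\prime i}).
\]
Apply \eqref{eq:drift} at $y=y_k'$, which is independent of $w_k$, and sum over $k<n$. Restoring the index $n$, we obtain
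\[
1\le e^{-A_{0,n}}+\sum_{k<n}e^{-A_{k,n}}\gamma_k+\sum_{k<n}\sum_i\omega^i_{k,n}\Prob[y_k^{\prime i}>S_k^i].
\]
By \eqref{eq:telescope}, this says that
\[
\sum_{k<n}\sum_i\omega^i_{k,n}\Prob[y_k^{\prime i}\le S_k^i]\le\sum_{k<n}e^{-A_{k,n}}\gamma_k .
\]
Multiply by $Kd_n$ and sum over $n$. By \eqref{eq:two}, the right side becomes at most $2K\sum_k\gamma_k$. Now \eqref{eq:lower} follows, because
\[
b_k^i(S_k^i)\,\Prob[y_k^{\prime i}\le S_k^i]+K\,\E\,\tilde b_k^i(y_k^{\prime i})\le\E\,b_k^i(y_k^{\prime i}).
\]

\emph{Step 5: quantile levels.} The first claim of part 2 is immediate from \eqref{eq:lower}. For the second, fix a location, a stage $k\ge1$, and $z\in\R$. Since $S_0\ge x_0$, a policy that never orders above $S$ has $x_k\le\max_{j<k}(S_j-D_{j,k})$. Let $E_j$ be the event that $j$ is the \emph{last} index below $k$ with $S_j-D_{j,k}>z$. This event depends only on $w_j,\dots,w_{k-1}$, so it is independent of $y_j'$. On $E_j\cap\{y_j'\ge S_j\}$ we have $x_k'\ge y_j'-D_{j,k}>z$. The events $E_j$ are disjoint, so
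\[
\Prob[x_k'>z]\ge(1-q)\sum_{j<k}\Prob[E_j]\ge(1-q)\,\Prob[x_k>z].
\]
Integrating over the superlevel sets of $r_+$ and summing over locations and stages gives \eqref{eq:holding}.
\end{proof}

\subsection{$(s,S)$ Policies}
Fix $K_l,K_h,l,h$. Let $\rho^M_\infty$ be the least $\rho$ such that
\[
\inf_{\pi\in\Pi^M_{\mathrm S}}J_\pi(x_0\given P)\le\rho\,J_*(x_0\given P)
\]
for every $x_0$ and every infinite-horizon $M$-location problem of Section~\ref{sec:model} whose ordering cost is affine-bounded with these parameters. Define $\rho^M_{\mathrm{fin}}$ in the same way over all finite horizons. These are the ratios bounded by \eqref{eq:old}.

\begin{theorem}[Worst-case ratio of decoupled $(s,S)$ policies]\label{thm:main}
Let $\kappa=K_h/K_l$ and $\eta=h/l$.
\begin{enumerate}
\item For every $M$,
\begin{equation}\label{eq:main_inf}
\eta\le\rho^M_\infty\le\max\{2\kappa+1,\eta\}.
\end{equation}
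For $M\ge16$, also $\rho^M_\infty\ge2\kappa/(1+5/\sqrt M)$.
\item For every $M$,
\begin{equation}\label{eq:main_fin}
\rho^M_{\mathrm{fin}}\le2\sqrt{M\kappa\eta}+4\kappa+\eta+2.
\end{equation}
For $M\ge\eta/\kappa$, also $\rho^M_{\mathrm{fin}}\ge\frac12\sqrt{M\kappa\eta}$.
\end{enumerate}
\end{theorem}

Part 1 shows that the long-run price of simplicity is bounded in the number of locations. It improves \eqref{eq:old} strictly for all $M\ge4$, and it gives $\rho^M_\infty=\eta$ whenever $\eta\ge2\kappa+1$. For an affine ordering cost, the factor $M$ becomes $3$. In that case the lower bound $2-o(1)$ holds for all decoupled policies, whether or not they have $(s,S)$ form.

Part 2 improves \eqref{eq:old} for all $M\ge15$ and gives a lower bound of the same order in $M$. The two horizons differ because of leftover stock. In the long run, every policy of finite cost buys at the rate of demand. Over a finite horizon, a unit may be bought and never used. An $(s,S)$ rule that tops up a nearly full location must also refill it when it is half empty, and that purchase may be wasted.

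\begin{proof}
The lower bounds are proved in Appendices~\ref{app:infinite} and~\ref{app:finite}. For the upper bounds, let $\pi'$ be any policy of finite cost and take $K=K_h$.

We begin with \eqref{eq:main_inf}. Use the backlog penalties, let $q=2\kappa/(2\kappa+1)$, and let $S_k^i$ be a $q$-quantile of $y_k^{\prime i}$ for every $k\ge0$. Let $\pi\in\Pi^M_{\mathrm S}$ follow the calendar policy of each window $j^2\le k<(j+1)^2$. We have $1/(1-q)=2\kappa/q=2\kappa+1$. Apply part 1 of Theorem~\ref{thm:calendar} to each window, add $K_h$ for its first stage, and apply \eqref{eq:holding} to the first $N$ stages. For every perfect square $N$, this gives
\begin{equation}\label{eq:squares}
K_hO_N+R_N\le K_h\sqrt N+(2\kappa+1)(K_lO_N'+R_N').
\end{equation}

It remains to compare the quantities ordered. Since $\pi'$ has finite average cost, \eqref{eq:squares} shows that $R_N$ and $R_N'$ are both $O(N)$. A radially unbounded convex function grows at least linearly, so there is a constant $C$ with $\sum_{k\le2N}\E\|x_k-x_k'\|_1\le CN$ for all $N$. Given $0<\varepsilon<1$, some integer $\bar N\in[N,(1+\varepsilon)N]$ therefore has $\E\|x_{\bar N}-x'_{\bar N}\|_1\le C/\varepsilon$. The two policies face the same demand, so $U_N\le U_{\bar N}\le U'_{\bar N}+C/\varepsilon$. With $\rho=\max\{2\kappa+1,\eta\}$, we get for square $N$
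\[
K_hO_N+hU_N+R_N\le\rho\,(K_lO'_{\bar N}+lU'_{\bar N}+R'_{\bar N})+K_h\sqrt N+hC/\varepsilon .
\]
Cumulative costs are nondecreasing, and the ratio of consecutive squares tends to $1$. Hence $J_\pi\le(1+\varepsilon)\rho J_{\pi'}$. Let $\varepsilon\to0$ and take the infimum over $\pi'$.

We turn to \eqref{eq:main_fin}. By conditioning on its first action, we may assume that $u_0'$ is deterministic. Let $S_k^i$ be a median of $y_k^{\prime i}$ and fix $\tau>0$. Appendix~\ref{app:transform} constructs penalties $b_k^i$ and a constant $v\ge0$ such that
\begin{equation}\label{eq:transform}
v+B'\le lU'+R',\qquad\text{and}\qquad R\le v+B+R^+\ \text{ for every }\pi\in\Pi^M_{\mathrm S}.
\end{equation}
For these penalties, Appendix~\ref{app:cap} lowers the levels of the calendar policy. The result is a policy $\pi\in\Pi^M_{\mathrm S}$ that never orders above $S$ and satisfies
\begin{equation}\label{eq:cap}
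lU\le(1+1/\tau)\,v,\qquad K_hO+B\le4(1+M\tau)(K_hO'+B').
\end{equation}
By \eqref{eq:holding}, $R^+\le2R'$. Combining these estimates gives
\[
K_hO+hU+R\le4\kappa(1+M\tau)(K_lO'+B')+(1+\eta+\eta/\tau)\,v+2R'.
\]
Take $\tau=\frac12\sqrt{\eta/(M\kappa)}$. The first two coefficients are then at most $2\sqrt{M\kappa\eta}+4\kappa+\eta$. Since $K_lO'+B'+v\le NJ_{\pi'}$ by \eqref{eq:transform}, and $R'\le NJ_{\pi'}$, we obtain \eqref{eq:main_fin}.
\end{proof}

\section{Explicit Policy}
The levels used above are quantiles of a coupled policy, which may be hard to find. We now choose them directly over a finite horizon by balancing each charge against a holding cost, in the spirit of~\cite{levi07,levi13}.

\subsection{Balanced Calendar Policy}
Use the backlog penalties and $K=K_h$. Since $\omega^i_{k,k+1}=0$, the charge $m_k^i$ in \eqref{eq:charges} depends only on $S_k^1,\dots,S_k^i$ and the levels of later stages. Set $\Phi_N^i\equiv0$. For $k=N-1,\dots,0$, and within each stage for $i=1,\dots,M$, define
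\[
Q_k^i(y)=\E\bigl[r_+^i(y-w_k^i)+\Phi^i_{k+1}(y-w_k^i)\bigr],
\]
choose $S_k^i$ to solve
\begin{equation}\label{eq:balance}
2\kappa\,Q_k^i(S_k^i)=m_k^i,
\end{equation}
and put $\Phi_k^i(y)=(Q_k^i(y)-Q_k^i(S_k^i))^+$. Both sides of \eqref{eq:balance} are continuous in $S_k^i$. The left side is nondecreasing and tends to $\infty$ as $S_k^i\to\infty$. The right side is nonincreasing and tends to $\infty$ as $S_k^i\to-\infty$. A solution therefore exists. We call the resulting calendar policy \emph{balanced}.

\begin{prop}[Performance of the balanced policy]\label{prop:explicit}
Consider a finite-horizon problem of Section~\ref{sec:model} with affine-bounded ordering cost. For every $x_0$ and every policy $\pi'$ started from $x_0$, the balanced calendar policy satisfies
\[
K_hO+R\le K_h+(2\kappa+1)(K_lO'+R').
\]
\end{prop}

\begin{proof}
Assume $R'<\infty$, and write $m=\sum_{k,i}m_k^i$ and $\Phi=\sum_i\Phi_0^i(x_0^i)$. For either policy, the definition of $Q_k^i$ telescopes to
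\[
R^+=\Phi+\sum_{k,i}\E\Bigl[\min\Bigl\{Q_k^i(y_k^i),\frac{m_k^i}{2\kappa}\Bigr\}+\Phi_k^i(y_k^i)-\Phi_k^i(x_k^i)\Bigr].
\]
The function $\Phi_k^i$ is nondecreasing and vanishes up to $S_k^i$. The last difference is thus nonnegative for $\pi'$ and zero for the balanced policy. It follows that
\[
R^+\le\Phi+\frac m{2\kappa},\qquad \sum_{k,i}m_k^i\,\Prob[y_k^{\prime i}>S_k^i]\le2\kappa(R^{\prime+}-\Phi).
\]
Adding \eqref{eq:lower} to the second inequality gives $m\le2\kappa(K_lO'+R'-\Phi)$. By \eqref{eq:upper}, $K_hO+R\le K_h+m+\Phi+m/(2\kappa)$. The claim follows because $\Phi\ge0$.
\end{proof}

The balanced policy does not depend on $x_0$. Its construction uses $O(MN^2)$ updates of functions of one variable and $MN$ scalar equations. Proposition~\ref{prop:explicit} does not bound unit costs. If $c$ is affine with fixed cost $K$, and final stock or backlog is settled at the unit price, those costs are the same for all policies. The remaining cost is then at most three times its optimal value, plus $K$.

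\section{Conclusion}
Under independent demand, locations that share a clock and a precomputed plan lose only a bounded factor in long-run cost, however many of them share the fixed cost. Over finite horizons, the worst-case loss of decoupled $(s,S)$ policies has order $\sqrt M$. Two constants remain undetermined. We have not closed the gap between $2\kappa$ and $2\kappa+1$, and the leading terms of our finite-horizon bounds differ by a factor $4$. The examples behind both gaps use time-varying demand, so smaller ratios may hold for i.i.d.\ demand.

\appendices
\section{Cost Transformation}\label{app:transform}
We prove \eqref{eq:transform}. Fix a location and drop its superscript. The problem with unit cost $l$ and no fixed cost has value functions $v_N\equiv0$ and
\[
G_k(y)=ly+\E\bigl[r(y-w_k)+v_{k+1}(y-w_k)\bigr],\qquad v_k(x)=\min_{y\ge x}G_k(y)-lx .
\]
By induction, $v_k$ is finite, convex, and nonnegative, and $G_k$ is convex with $G_k(y)\to\infty$ as $y\to\infty$. Let $\sigma_k$ minimize $G_k$. If there is no minimizer, then $G_k$ is increasing and we put $\sigma_k=-\infty$. In both cases $v_k(x)+lx=G_k(\max\{x,\sigma_k\})$, and the base-stock policy with levels $\sigma_k$ is optimal. Define
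\[
b_k(y)=G_k(y)-G_k(\max\{y,\sigma_k\}).
\]
This penalty is continuous, nonnegative, nonincreasing, and zero for $y\ge\sigma_k$. Since $\E[r(y-w_k)+v_{k+1}(y-w_k)]=b_k(y)+v_k(y)$, the location's costs under any policy of finite cost satisfy
\begin{equation}\label{eq:identity}
R=v_0(x_0)+B+\sum_k\E\bigl[v_k(y_k)-v_k(x_k)\bigr].
\end{equation}
The function $v_k(x)+lx$ is nondecreasing, so the last sum is at least $-lU$.

For the other direction, let $H_N\equiv0$ and $H_k(x)=\E[r_+(x-w_k)+H_{k+1}(x-w_k)]$. We claim that $v_k-H_k$ is nonincreasing. For $x\le\sigma_k$, this holds because $v_k$ has slope $-l$ and $H_k$ is nondecreasing. For $x\ge\sigma_k$, it follows by backward induction from
\[
(v_k-H_k)(x)=\E\bigl[r_-(x-w_k)+(v_{k+1}-H_{k+1})(x-w_k)\bigr].
\]
The last sum in \eqref{eq:identity} is therefore at most $\sum_k\E[H_k(y_k)-H_k(x_k)]=R^+-H_0(x_0)\le R^+$. Summing over locations proves \eqref{eq:transform} with $v=\sum_iv_0^i(x_0^i)$.

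\section{Capped Levels}\label{app:cap}
We prove \eqref{eq:cap}, again working one location at a time. Replace any $\sigma_k=-\infty$ by a real number that is almost surely below $x_0-D_{0,N}$. This does not change the orders of the base-stock policy, and $b_k$ still vanishes on $[\sigma_k,\infty)$. Put
\[
Z_k=\max_{k\le j<N}(\sigma_j+D_{k,j}),\qquad p_k(x)=\Prob[Z_k>x],\qquad p_N\equiv0 .
\]
Let $\lambda=1+\tau$ and $\varepsilon=\tau/\lambda$. Choose a $(1-\varepsilon)$-quantile $\bar S_k$ of $Z_k$, so that $\bar S_k\ge\sigma_k$, $p_k(\bar S_k)\le\varepsilon$, and $\Prob[Z_k\ge\bar S_k]\ge\varepsilon$. Our policy orders up to $\hat S_k=\min\{S_k,\bar S_k\}$.

\emph{Quantity ordered.} The base-stock policy buys $(Z_0-x_0)^+$ units in total, so $l\,\E(Z_0-x_0)^+\le v_0(x_0)$. Our policy buys at most $(Y-x_0)^+$, where $Y=\max_{k<N}(\bar S_k+D_{0,k})$. The event that $k$ is the \emph{first} index with $\bar S_k+D_{0,k}>z$ is independent of $Z_k$, and $Z_0\ge D_{0,k}+Z_k$. Hence $\Prob[Z_0>z]\ge\varepsilon\,\Prob[Y>z]$. Integrating over $z>x_0$ and summing over locations gives $lU\le v/\varepsilon=(1+1/\tau)v$.

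\emph{Reorder points.} Keep the calendar obtained from the uncapped levels $S$. Fix one of its intervals $[t,n)$, and omit $n$ from the notation of \eqref{eq:dp}. Put $\hat f_n\equiv0$ and
\[
\hat g_k(y)=\tilde b_k(y)+\E\hat f_{k+1}(y-w_k),\qquad \hat f_k(x)=\min\{\hat g_k(x),\,1+\hat g_k(\hat S_k)\}.
\]
At stage $t$, order whenever $x_t<\hat S_t$. For $t<k<n$, order whenever $\hat g_k(x_k)>1+\hat g_k(\hat S_k)$. Since $\hat g_k$ is continuous and nonincreasing, this is an $(s,S)$ policy. Given $y_t$, its expected bill for the interval, in the sense of Step 1 of Theorem~\ref{thm:calendar}, is $\hat g_t(y_t)\le\hat g_t(\hat S_t)$.

We show by backward induction that
\begin{equation}\label{eq:induct}
\hat f_k(x)\le\lambda\min\{f_k(x),\,a_k+p_k(x)\}.
\end{equation}
This is clear for $k=n$. If it holds at $k+1$, then $\hat g_k\le\lambda g_k$. Moreover $Z_k\ge w_k+Z_{k+1}$ when $k+1<N$, so for $y\ge\sigma_k$,
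\begin{equation}\label{eq:safe}
\hat g_k(y)\le\lambda\bigl(a_{k+1}+\E\,p_{k+1}(y-w_k)\bigr)\le\lambda\bigl(a_k+p_k(y)\bigr).
\end{equation}
Using $\hat g_k\le\lambda g_k$ if $\hat S_k=S_k$, and \eqref{eq:safe} if $\hat S_k=\bar S_k$, we get
\begin{equation}\label{eq:reset}
\hat g_k(\hat S_k)\le\lambda a_k+\tau .
\end{equation}
Thus $\hat f_k\le\lambda\min\{g_k,a_k+1\}\le\lambda f_k$. The other half of \eqref{eq:induct} follows from \eqref{eq:safe} when $x\ge\sigma_k$, and from $p_k(x)=1$ when $x<\sigma_k$.

By \eqref{eq:reset}, the expected bills of all locations over $[t,n)$ total at most $\lambda A_{t,n}+M\tau$. If $u_0'=0$, then $S_0=x_0$, so our policy does not order at stage $0$ and $y_0=S_0$. In that case $\hat g_0\le\lambda g_0$ removes the term $M\tau$ from the first interval. Adding the reviews and using $\lambda\le1+M\tau$, we obtain
\[
KO+B\le(1+M\tau)\Bigl(K\,\mathbf 1\{u_0'\ne0\}+\sum_{k,i}b_k^i(S_k^i)+K(L_0-1)\Bigr).
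\]
By Theorem~\ref{thm:calendar} with $q=1/2$, the last two terms in parentheses sum to at most $4\Gamma'$. This proves \eqref{eq:cap}.

\section{Tightness Examples for the Infinite Horizon}\label{app:infinite}
All of our examples use an ordering cost of the form
\begin{equation}\label{eq:grid}
c(0)=0,\qquad c(z)=K_l+lz\ \text{ for }z\in\{\delta,2\delta,\dots\},\qquad c(z)=K_h+hz\ \text{ otherwise},
\end{equation}
which is lower semicontinuous and affine-bounded. Every demand will have a density. At a stage $k\ge1$, a positive order of a decoupled $(s,S)$ policy equals $\sum_{i\in I}(S_k^i-y_{k-1}^i+w_{k-1}^i)$ for some nonempty $I$. Each of these finitely many sums is atomless. After stage $0$, such a policy therefore pays $K_h+hz$ for every order, almost surely.

To \emph{refill} to a level means to order the amounts that raise all locations to it, scaled so that the total is rounded down to a multiple of $\delta$. This leaves every location within $\delta$ of that level.

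\emph{The bound $\eta$.} Let $\delta=1$, $x_0=0$, $r^i(x)=|x|$, and $w_k^i\sim\mathrm{Unif}(\Lambda,\Lambda+1)$. Refilling to $\Lambda$ at every stage keeps $x_k^i\in[-2,0]$, so $J_*\le K_l+lM(\Lambda+2)+2M$. A policy in $\Pi^M_{\mathrm S}$ of finite average cost has $\E\|x_N\|_1$ bounded along a subsequence. Along it $U_N\ge NM\Lambda-O(1)$, so $J_\pi\ge hM\Lambda$. Letting $\Lambda\to\infty$ gives $\rho^M_\infty\ge\eta$.

\emph{The bound $2\kappa/(1+5/\sqrt M)$.} Let $M\ge16$, $n=\lfloor\sqrt M\rfloor$, and $p=1/(n+2)$. Fix $\varepsilon>0$ and an integer $T\ge2$, and take
\[
\delta=\frac{\varepsilon}{2MT},\qquad x_0^i=4\varepsilon,\qquad r^i(x)=\frac{K_h}{\varepsilon}(x-4\varepsilon)^++\frac{K_h}{\varepsilon T}(-x)^+ .
\]
Divide time into slots $t=0,1,\dots$ of $T$ stages each, and index locations modulo $M$. In the first stage of slot $t$, location $t+n$ receives a sure demand $3\varepsilon$ (a \emph{drain}), and location $t$ receives a demand $3\varepsilon$ with probability $p$ (a \emph{hit}). Every location also receives $\mathrm{Unif}(0,\delta)$ noise at every stage. All of these variables are independent.

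Consider the coupled policy that refills to $4\varepsilon$ in the second stage of slot $t$ if some level is negative or if $M-n$ divides $t$. Between refills, rounding and noise lower a level by at most $\varepsilon$. A level can thus become negative only after two large demands. A hit and the next drain of the same location are $M-n$ slots apart, so a refill separates them. The two demands must therefore be a drain and the hit $n$ slots later. The backlog is then at most $3\varepsilon$ and lasts one stage.

Slots with a backlog contain a hit and are at least $n+1$ apart. Selecting such slots greedily gives a renewal process with mean gap $n+1/p=2n+2$, so their long-run frequency is at most $1/(2n+2)$. Total demand per slot is at most $7\varepsilon$. The average cost per slot is hence at most
\begin{equation}\label{eq:coupled}
K_l\Bigl(\frac1{2n+2}+\frac1{M-n}\Bigr)+\frac{3K_h}{T}+7l\varepsilon .
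\end{equation}

Now fix $\pi\in\Pi^M_{\mathrm S}$. Let $F_t^i$ be the event that, during slot $t$, location $i$ orders or incurs holding/backlog cost at least $K_h$. These events are independent across $i$. The expected cost of a slot $t\ge1$ is at least $K_h\Prob[\bigcup_iF_t^i]$. Put $z_t=\max_{i\not\equiv t}\Prob[F_t^i]$.

Let $t\ge n+1$, and suppose that none of $F^t_{t-n-1},\dots,F^t_{t-1}$ occurs. Then location $t$ ends slot $t-n-1$ below $5\varepsilon$, is drained without ordering, and enters slot $t$ below $2\varepsilon$. If it is hit, it must order in slot $t$ or spend $T$ stages below $-\varepsilon$, so $F_t^t$ occurs. The hit is independent of the past, and $n+1<M$. Hence $\Prob[F_t^t]\ge p(1-\sum_{j=t-n-1}^{t-1}z_j)$, and
\[
\Prob\Bigl[\bigcup_iF_t^i\Bigr]\ge z_t+(1-z_t)\Prob[F_t^t]\ge p+z_t-p\sum_{j=t-n-1}^{t}z_j .
\]
Since $p(n+2)=1$, the terms in $z$ have partial sums over $t$ that are bounded below. Thus $\pi$ costs at least $K_hp$ per slot on average. Compare with \eqref{eq:coupled}, and let $T\to\infty$ and $\varepsilon\to0$:
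\[
\rho^M_\infty\ge\kappa\Bigl(\frac12+\frac1{2n+2}+\frac{n+2}{M-n}\Bigr)^{-1}\ge\kappa\Bigl(\frac12+\frac1{2\sqrt M}+\frac2{\sqrt M}\Bigr)^{-1}=\frac{2\kappa}{1+5/\sqrt M}.
\]
The $(s,S)$ form was used only to ensure that every order costs at least $K_h$. When $K_l=K_h$, the bound holds for any policy in which each location uses only its own history and its own randomization.

\section{Tightness Example for Finite Horizons}\label{app:finite}
Let $M\ge\eta/\kappa$ and $\beta=\sqrt{\eta/(M\kappa)}\le1$. Fix $\varepsilon>0$, a large multiple $\Lambda$ of $\varepsilon$, and an integer $T\ge2$. Use \eqref{eq:grid} with $\delta=\varepsilon$, and take
\[
N=MT+2,\qquad p=\frac{K_h\beta}{h\Lambda},\qquad x_0^i=2\Lambda,\qquad r^i(x)=\frac{K_h}{\varepsilon}(x-2\Lambda)^++\frac{K_h}{\varepsilon T}(-x)^+ .
\]
Slot $i$ consists of the $T$ stages starting at $t_i=2+(i-1)T$. Location $i$ receives the following independent demands:
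\begin{itemize}
\item at stage $0$, a \emph{shock} of size $\Lambda$ with probability $p$;
\item at stage $1$, a sure demand $4\varepsilon$;
\item at stage $t_i$, a \emph{hit} of size $2\Lambda-\varepsilon$ with probability $\beta$;
\item at every stage, $\mathrm{Unif}(0,\varepsilon/N)$ noise.
\end{itemize}

Consider the policy that orders $4\varepsilon$ for every location at stage $1$, and orders $\Lambda$ for any location whose level is negative. It incurs no holding cost. A level becomes negative only after both a shock and a hit, and the backlog is then at most $\Lambda$ for one stage. Therefore
\begin{equation}\label{eq:finite_opt}
NJ_*\le K_l+4lM\varepsilon+Mp\beta\Bigl(K_l+l\Lambda+\frac{K_h\Lambda}{\varepsilon T}\Bigr).
\end{equation}

Now fix $\pi\in\Pi^M_{\mathrm S}$. Assign to location $i$ its holding/backlog costs, the unit costs of its orders after stage $0$, and the fixed costs paid in slot $i$. No cost is assigned twice. The level $y_0^i\ge2\Lambda$ is deterministic, and there are three cases.
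\begin{enumerate}
\item Suppose $y_0^i\ge2\Lambda+2\varepsilon$. Without a shock, the holding cost at stage $0$ is at least $K_h$. The expected assigned cost is at least $(1-p)K_h$.
\item Suppose $y_0^i<2\Lambda+2\varepsilon$ and $s_k^i>2\Lambda-5\varepsilon$ for some $1\le k\le t_i$. Then $y_k^i>2\Lambda-5\varepsilon$ surely. After a shock, the location must buy at least $\Lambda-7\varepsilon$ units. The expected assigned cost is at least $hp(\Lambda-7\varepsilon)=K_h\beta(1-7\varepsilon/\Lambda)$.
\item In the remaining case, without a shock the location does not order in stages $1,\dots,t_i$. A hit then leaves it below $-\varepsilon$, so it either orders in slot $i$ or pays at least $K_h$ in backlog costs. The expected assigned cost is at least $(1-p)\beta K_h$.
\end{enumerate}
Thus $NJ_\pi\ge MK_h\beta\min\{1-p,\,1-7\varepsilon/\Lambda\}$. Let $T\to\infty$, then $\Lambda\to\infty$, then $\varepsilon\to0$. The right side of \eqref{eq:finite_opt} tends to $K_l+MK_h\beta^2/\eta=2K_l$, and so
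\[
\rho^M_{\mathrm{fin}}\ge\frac{MK_h\beta}{2K_l}=\frac12\sqrt{M\kappa\eta}.
\]

\end{document}
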